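# CONJUGATE GRADIENT COMPUTATION OF NASH EQUILIBRIA FOR SOME PDES: DIVERGENCE AND CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient and conjugate gradient methods proposed by Fernández-Cara and Marín-Gayte for bi-objective control problems, in which each player performs its own exact line search. Their convergence was left open, and was expected when the ratio $a/\mu$ of tracking weight to control cost is small. We disprove this for the Fletcher–Reeves method. For the Poisson equation in dimension two or three, and any two observation domains that differ by a set of positive measure, there are control domains such that, for all small $a/\mu$, the iterates go to infinity from an open set of initial guesses. If the observation domains coincide, these iterates are always bounded, and the gradient and Polak–Ribière methods converge for every $a/\mu$. For arbitrary geometry and small $a/\mu$, the last two methods converge globally for the Poisson equation and, up to dimension eight, for monotone semilinear equations whose nonlinearity has bounded first and second derivatives. For small $a/\mu$ they also converge for the stationary Navier-Stokes system, if the initial controls are small and the line search uses the true costs.

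## 1. Introduction

This paper concerns the iterative computation of Nash equilibria for controlled PDEs. We begin with the Poisson equation, continue with a semilinear elliptic equation and end with the stationary Navier-Stokes system.

A natural way to compute an equilibrium is to let each player apply a good minimization method to its own cost, all players moving at the same time. One expects this to work if the costs are strongly convex and the players interact weakly. We will see that the outcome depends on the method.

Let us describe the linear problem. Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with smooth boundary. Let $\omega_1,\omega_2,\mathcal O_1,\mathcal O_2$ be nonempty open subsets, with $\omega_1\cap\omega_2=\emptyset$. The state solves

$$-\Delta u=f_11_{\omega_1}+f_21_{\omega_2}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

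and the costs are

$$J_i(f_1,f_2):=\frac a2\int_{\mathcal O_i}|u-u_{id}|^2+\frac\mu2\int_{\omega_i}|f_i|^2,\qquad i=1,2, \tag{1.2}$$

with $a,\mu>0$ and targets $u_{id}\in L^2(\mathcal O_i)$. A pair $\hat f=(\hat f_1,\hat f_2)$ is a *Nash equilibrium* if each $\hat f_i$ minimizes $J_i$ when the other control is fixed. It is a *quasi-equilibrium* if $\partial J_i/\partial f_i(\hat f)=0$ for $i=1,2$.

Fernández-Cara and Marín-Gayte [4] introduced six algorithms of the above kind: an optimal step gradient method for each of the three equations, a Fletcher–Reeves method for (1.1) and Polak–Ribière methods for the two nonlinear equations. The first open question in Section 5 of [4] is whether they converge. The authors expect a positive answer, at least for small $a/\mu$.

When the game reduces to one symmetric linear system, the classical conjugate gradient method can be applied to the pair of controls; see [2, 4, 14], and [9] for games without this property. That is a different algorithm, since the players share one step and one conjugacy coefficient. Player-by-player conjugate directions are analyzed in [10], but with prescribed steps, coefficients in $[0,1/2]$ and iterates that are assumed bounded.

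For a single smooth functional with bounded level sets, the Fletcher–Reeves method [5] is globally convergent [1, 16]. The Polak–Ribière method [11] converges under strong convexity but can fail without it [13]. Rates for both are given in [3]. These results use the orthogonality of each new gradient to the previous direction, which is lost when the opponent moves.

We will prove that, for games, the two methods exchange roles.

- The Fletcher–Reeves iterates can go to infinity for arbitrarily small $a/\mu$, from an open set of initial guesses that accumulates at the equilibrium. For $N=2,3$, control domains with this behavior exist *if and only if* $\mathcal O_1$ and $\mathcal O_2$ differ by a set of positive measure (Theorems 2.1 and 2.7).
- If $\mathcal O_1=\mathcal O_2$, the gradient and Polak–Ribière iterates for (1.1) converge for every $a/\mu$ (Theorem 2.7).
- For any geometry and small $a/\mu$, these two methods converge for all three equations (Theorems 3.1 and 4.1). In the semilinear case we keep the hypotheses of [4]. In the Navier-Stokes case we need small initial controls and a line search on the true costs.

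The divergence proof starts from the jamming of the Fletcher–Reeves method observed by Powell [12]: the search direction can stay almost orthogonal to the gradient. A jammed player turns slowly around its best response. We show that two jammed players can synchronize and then push each other outwards forever. The tool is averaging near a resonance; see [15] for the general method. The convergence proofs adapt an idea of Gilbert and Nocedal [6], that long Polak–Ribière directions change slowly, and use a small-gain argument in the spirit of [8].

The paper is organized as follows.

Section 2 treats (1.1)–(1.2). It contains the divergence theorem and the case of a common observation domain.

Section 3 proves a stability lemma and applies it to linear and semilinear equations.

Section 4 treats the Navier-Stokes system, and Section 5 collects comments and open questions.

## 2. The basic problem: a linear elliptic PDE

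We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the Hilbert space at hand, and $C$ for a generic positive constant. If $i$ denotes one player, $j$ denotes the other. We set $H_i=L^2(\omega_i)$, $H=H_1\times H_2$ and $\kappa=a/\mu$.

### 2.1. Definition of the algorithms

Let $g_i(f):=\mu^{-1}\,\partial J_i/\partial f_i(f)$ and $g_i^n:=g_i(f^n)$. The factor $\mu^{-1}$ has no effect on the iterates, which are defined as follows.

(a) Choose $f^0\in H$ and set $d_i^0=g_i^0$.

(b) Set

$$d_i^n=g_i^n+\gamma_i^nd_i^{n-1}\quad(n\ge1),\qquad s_i^n=\rho_i^nd_i^n,\qquad f_i^{n+1}=f_i^n-s_i^n. \tag{2.1}$$

Here, $\rho_i^n$ minimizes over $\rho\ge0$ the value of $J_i$ at the controls $f_i^n-\rho d_i^n$ and $f_j^n$.

The three choices of $\gamma_i^n$ are

$$\textbf{ALG G: }\ 0,\qquad \textbf{ALG FR: }\ \frac{\|g_i^n\|^2}{\|g_i^{n-1}\|^2},\qquad \textbf{ALG PR: }\ \frac{(g_i^n-g_i^{n-1},g_i^n)}{\|g_i^{n-1}\|^2},$$

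with $\gamma_i^n=0$ if $g_i^{n-1}=0$. In [4], ALG G appears as ALG 2, 5 and 8, ALG FR as ALG 3, and ALG PR as ALG 6 and 9. The line search (3.25) of [4] is printed along $g_i^n$; we read $d_i^n$, as in (2.17) and (4.20) there.

For (1.1), let $T_{ik}f_k:=((-\Delta)^{-1}(f_k1_{\omega_k}))|_{\mathcal O_i}$, $\Lambda_{ik}:=T_{ii}^*T_{ik}$ and $A:=Id+\kappa\Lambda$. Then $g_i(f)=(Af)_i-\kappa T_{ii}^*u_{id}$, and

$$s_i^n=\frac{(g_i^n,d_i^n)_+}{(A_{ii}d_i^n,d_i^n)}\,d_i^n,\qquad g^{n+1}=g^n-As^n, \tag{2.2}$$

with $s_i^n=0$ if $d_i^n=0$. If $A$ is invertible, there is a unique Nash equilibrium $\hat f$ and $g(f)=A(f-\hat f)$.

### 2.2. Divergence of the Fletcher–Reeves iterates

The following is our main result.

**Theorem 2.1.** Let $N\in\{2,3\}$ and $\bar\kappa>0$. Assume that the symmetric difference of $\mathcal O_1$ and $\mathcal O_2$ has positive measure. There exist disjoint sets $\omega_1$ and $\omega_2$, made of two and three balls respectively, such that $\bar\kappa\|\Lambda\|\le1/2$ and the following holds whenever $0<a/\mu\le\bar\kappa$.

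1. There is a nonempty open cone $\mathcal C\subset H$ such that, for any targets and any $f^0\in\hat f+\mathcal C$, the iterates of ALG FR satisfy
$$\liminf_{n\to\infty}\|f^n\|/n>0. \tag{2.3}$$
2. There is a nonempty open cone of targets in $L^2(\mathcal O_1)\times L^2(\mathcal O_2)$ for which (2.3) holds with $f^0=0$.

Thus ALG FR diverges although the game is strongly monotone and the fixed-point map $f\mapsto f-g(f)$ is a contraction.

We will deduce this from a criterion for general quadratic games. Let $E_1,E_2$ be Euclidean planes and let $M=(M_{ik})$ be an operator on $E_1\times E_2$ such that

$$\begin{cases}M_{11},\ M_{22}\text{ are symmetric and positive definite,}\\ M_{21}\text{ is invertible, with polar decomposition }M_{21}=U|M_{21}|,\\ M_{12}U\text{ is not symmetric.}\end{cases} \tag{2.4}$$

**Theorem 2.2.** Under (2.4), there exist $\eta,\kappa_0>0$, depending only on $M$, with the following property. Let $H_i\supset E_i$ be real Hilbert spaces and extend $M$ by zero. Let $\Lambda$ have self-adjoint diagonal blocks and satisfy $\|\Lambda-M\|\le\eta$. Assume that some unit vector $\xi\in H_2$ satisfies

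$$\Lambda_{22}\xi=\lambda\xi,\quad 0<\lambda\le\eta,\quad \Lambda_{12}\xi\neq0,\quad \operatorname{dist}(\Lambda_{12}\xi,E_1)\le\eta\|\Lambda_{12}\xi\|. \tag{2.5}$$

Then, for each $\kappa\in(0,\kappa_0]$, there is an open cone of vectors $g^0$ for which (2.2), with the Fletcher–Reeves directions, gives $\liminf\|g^n\|/n>0$. This cone meets $Y_1\times Y_2$, where $Y_i$ is the sum of the ranges of $\Lambda_{i1}$ and $\Lambda_{i2}$.

The proof needs some notation and four lemmas.

Given orthonormal pairs $(m_i,e_i)$ in $H_i$, put $z_i:=m_i+\mathbf ie_i$, where $\mathbf i^2=-1$. We write $z=(z_1,z_2)$, and similarly $m$ and $e$. A dot denotes the complex *bilinear* extension of the inner product, and $(x\otimes y)v:=(y\cdot v)x$. Define

$$b_i:=\tfrac12\,z_i\cdot\Lambda_{ij}\bar z_j,\qquad \zeta:=b_1+\bar b_2,\qquad \Gamma_i:=\tfrac12\operatorname{Im}\big((\Lambda z)_i\otimes\bar z_i\big).$$

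These quantities do not change if $z$ is replaced by $e^{\mathbf i\alpha}z$.

For $\vartheta>0$, dividing $g_2^n$, $d_2^n$ and $s_2^n$ by $\vartheta$ gives the same algorithm with off-diagonal blocks $\vartheta\Lambda_{12}$ and $\vartheta^{-1}\Lambda_{21}$. This rescaling preserves (2.5) and the $Y_i$.

**Lemma 2.3.** After a rescaling that depends only on $M$, there are orthonormal bases $(m_i^*,e_i^*)$ of the $E_i$ such that the above quantities, computed with $\Lambda=M$ and $z=z^*$, satisfy

$$\zeta^*>0,\qquad \operatorname{Im}b_1^*=\operatorname{Im}b_2^*=:\beta>0,$$

and the eigenvalues of $\Gamma_i^*$ on $E_i$ have negative real parts.

*Proof.* Since $M_{12}U$ is not symmetric, we can orient a basis of $E_1$ so that $\beta_1:=\frac12z_1^*\cdot M_{12}U\bar z_1^*$ has positive imaginary part. Let $\beta_2:=\frac12\operatorname{tr}|M_{21}|>0$ and take

$$z_2^*=e^{\mathbf i\alpha}Uz_1^*,\qquad \alpha=\arg(\beta_2+\vartheta^2\beta_1)\in(0,\pi).$$

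After rescaling, $b_1^*=\vartheta e^{-\mathbf i\alpha}\beta_1$ and $b_2^*=\vartheta^{-1}e^{\mathbf i\alpha}\beta_2$. Hence $\zeta^*>0$ and $\operatorname{Im}b_1^*=\operatorname{Im}b_2^*>0$.

We have $\operatorname{tr}\Gamma_i^*=-\operatorname{Im}b_i^*<0$. Also, $4\det\Gamma_i^*$ is the determinant of the map $m_i^*\mapsto(Mm^*)_i$, $e_i^*\mapsto(Me^*)_i$, with $M$ rescaled. Let $\vartheta\to0$, so that $\alpha\to0$. For $i=1$ this map tends to $M_{11}$. For $i=2$, after multiplication by $\vartheta$, it tends to $U|M_{21}|U^{-1}$. Both determinants are therefore positive for small $\vartheta$. □

We fix this rescaling and set $Z:=\{e^{\mathbf i\alpha}z^*:\alpha\in\mathbb R\}$. Until Theorem 2.2 is proved, the constants in $O(\cdot)$ depend only on $M$. We take $\varepsilon>0$ small, depending only on $M$, and assume

$$\eta\le\varepsilon^2,\qquad\kappa\le\varepsilon^8.$$

We omit the index $n$ and mark by a prime the value at the next iteration. The classical substitution $p_i:=d_i/\|g_i\|^2$ turns the Fletcher–Reeves rule into

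$$p_i'=p_i+g_i'/\|g_i'\|^2. \tag{2.6}$$

From now on, $z_i=m_i+\mathbf ie_i$ is the orthonormal pair defined by

$$v_i:=1/\|p_i\|,\qquad e_i:=v_ip_i,\qquad g_i=v_i(R_im_i+c_ie_i),\quad R_i>0.$$

Thus $c_i=(g_i,p_i)$, and $R_i$ is the area of the parallelogram spanned by $g_i$ and $p_i$. From (2.2) and (2.6),

$$s_i=(1+O(\kappa))(c_i)_+v_ie_i,\qquad c_i'=\min(c_i,0)+1-\kappa(\Lambda_{ij}s_j,p_i). \tag{2.7}$$

Let $\Pi_i$ be the orthogonal projector onto the span of $m_i$ and $e_i$, and let $Q_i:=Id-\Pi_i$. The next lemma describes one step of a jammed player.

**Lemma 2.4.** Assume that $c_i>0$, $R_i\ge\kappa^{-2}$ and $\|s\|=O(v_i)$. Put $w_i:=(\Lambda s)_i/v_i$. Then $c_i'=1+O(\kappa)$, $v_i'=v_i(1+O(R_i^{-2}))$ and

$$R_i'=R_i-\kappa(w_i,m_i)+O(\kappa^2),\qquad z_i'=z_i+\frac{\mathbf iz_i-\kappa Q_iw_i}{R_i}+O(R_i^{-2}). \tag{2.8}$$

*Proof.* We drop the index $i$ and set $X=g'/v$. By (2.7), $(X,e)=c'-1=O(\kappa)$. The component of $X$ orthogonal to $e$ is

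$$X^\perp=(R-\kappa(w,m))\,m-\kappa Qw.$$

Since $p'-p$ is parallel to $g'$, the number $R'$ is also the area spanned by $g'$ and $p$. Hence $R'=\|X^\perp\|=R-\kappa(w,m)+O(\kappa^2/R)$.

Next, $vp'=e+X/\|X\|^2=e+m/R+O(R^{-2})$, which gives $v'$ and $e'$. Finally,

$$R'm'=(v/v')X-c'e'=X^\perp-e+O(R^{-1}),$$

so that $m'=m-(e+\kappa Qw)/R+O(R^{-2})$. □

We now show that two synchronized jammed players remain so and move to infinity.

**Lemma 2.5.** Assume that, at some iteration $n_0$,

$$c_i=1+O(\kappa),\quad \frac{v_2}{v_1}=1+O(\kappa),\quad \frac{R_2}{R_1}=1+O(\kappa),\quad R_i>\kappa^{-3},\quad \operatorname{dist}(z,Z)=O(\varepsilon^2). \tag{2.9}$$

If $\varepsilon$ is small enough, then $\liminf\|g^n\|/n>0$.

*Proof.* Suppose that, for $n_0\le n\le n_1$,

$$\tfrac12<c_i<2,\quad \Big|\frac{v_i}{v_i^{n_0}}-1\Big|\le\kappa,\quad \Big|\frac{R_2}{R_1}-1\Big|\le\sqrt\kappa,\quad R_i\ge\kappa^{-2},\quad \operatorname{dist}(z,Z)\le\varepsilon. \tag{2.10}$$

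We will prove (2.10) for $n_1+1$. On this interval Lemma 2.4 applies, $c_i=1+O(\kappa)$ and $w_i=(\Lambda e)_i+O(\kappa)$. Moreover, $b_i$, $\zeta$ and $\Gamma_i$ differ by $O(\varepsilon)$ from their starred values. We write $\delta X:=X'-X$.

*Step 1: the $R_i$ grow.* Let $o_{ik}:=\frac12z_i\cdot\Lambda_{ik}z_k$. Since $\Lambda_{ii}$ is self-adjoint,

$$-((\Lambda e)_i,m_i)=\operatorname{Im}b_i-\operatorname{Im}(o_{i1}+o_{i2}).$$

By (2.8), $\delta o_{ik}=\mathbf i(R_i^{-1}+R_k^{-1})o_{ik}+O(\kappa/R_1)$ and $\delta R_i=O(\kappa)$. We remove the oscillating terms by setting

$$S_i:=R_i-\kappa\sum_{k=1}^2\frac{\operatorname{Re}o_{ik}}{R_i^{-1}+R_k^{-1}}=R_i(1+O(\kappa)).$$

This gives

$$\delta S_i=\kappa\operatorname{Im}b_i+O(\kappa^2)=\kappa(\beta+O(\varepsilon)). \tag{2.11}$$

Consequently,

$$R_i^n\ge\tfrac12\kappa^{-3}+\tfrac14\kappa\beta(n-n_0),\qquad \sum_n(R_i^n)^{-2}=O(\kappa^2),\qquad \frac{v_i^n}{v_i^{n_0}}=1+O(\kappa^2). \tag{2.12}$$

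We put $h:=2/(S_1+S_2)$. Then $h=O(\kappa^2)$ and $R_i^{-1}=h(1+O(\sqrt\kappa))$.

*Step 2: the planes stay close to the $E_i$.* Let $P_i$ be the orthogonal projector onto $E_i$, and set $P_i^\perp=Id-P_i$ and $L_i:=P_i^\perp\Pi_iP_i$. The ranges of $\Pi_i$ and $P_i$ are planes at an angle $O(\varepsilon)$, so $\|\Pi_i-P_i\|\le2\|L_i\|=O(\varepsilon)$. It follows that

$$\|Q_i\Lambda_{ik}\|+\|\Lambda_{ki}Q_i\|=O(\|L_i\|+\eta). \tag{2.13}$$

Since $\Pi_i=\operatorname{Re}(z_i\otimes\bar z_i)$, (2.8) yields

$$\delta\Pi_i=-\frac\kappa{R_i}(Q_iw_i\otimes m_i+m_i\otimes Q_iw_i)+O(h^2).$$

We have $P_i^\perp Q_iw_i=-L_iw_i+O(\eta)$, while $P_i^\perp m_i$ and $Q_iw_i$ are $O(\varepsilon)$. Therefore

$$\delta L_i=\kappa h\big[L_i((\Lambda e)_i\otimes m_i)P_i+O(\varepsilon^2)\big].$$

With $F_i:=(\Lambda z)_i\otimes z_i$, we have

$$(\Lambda e)_i\otimes m_i=\Gamma_i+\tfrac12\operatorname{Im}F_i,\qquad \delta F_i=2\mathbf ihF_i+O(\sqrt\kappa\,h).$$

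Hence $\tilde L_i:=L_i(Id+\frac\kappa4\operatorname{Re}F_i)P_i$ satisfies

$$\tilde L_i'=\tilde L_i(Id+\kappa h\Gamma_i^*)+O(\kappa h\varepsilon^2).$$

By Lemma 2.3, there is an invertible $B_i$ on $E_i$ with $\|B_i^{-1}(Id+t\Gamma_i^*)B_i\|\le1-t/C$ for small $t>0$. Thus

$$\|\tilde L_i'B_i\|\le(1-\kappa h/C)\|\tilde L_iB_i\|+O(\kappa h\varepsilon^2).$$

Since $L_i=O(\varepsilon^2)$ at $n_0$, we get $L_i=O(\varepsilon^2)$ on the whole interval.

*Step 3: the phases stay locked.* Insert (2.8) in the definition of $\zeta$. Each term containing $Q_iw_i$ has two factors bounded by (2.13), and both are now $O(\varepsilon^2)$. Hence

$$\delta\zeta=\mathbf i(R_1^{-1}-R_2^{-1})\zeta+O(\kappa h\varepsilon^4).$$

Let $o:=o_{11}+o_{12}-o_{21}-o_{22}$. From Step 1,

$$R_1^{-1}-R_2^{-1}=S_1^{-1}-S_2^{-1}-\tfrac12\kappa h\operatorname{Re}o+O(\kappa^{3/2}h),\qquad \delta\operatorname{Im}o=2h\operatorname{Re}o+O(\sqrt\kappa\,h).$$

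We introduce

$$\theta:=\arg\zeta+\tfrac\kappa4\operatorname{Im}o=O(\varepsilon),\qquad y:=h(S_1-S_2)/\sqrt\kappa=O(1).$$

Use (2.11), the identity $\operatorname{Im}b_1-\operatorname{Im}b_2=\operatorname{Im}\zeta$ and the bound $\sqrt\kappa\le\varepsilon^4$. We obtain $\delta|\zeta|=O(\kappa h\varepsilon^4)$ and

$$\begin{aligned}\delta\theta&=-\sqrt\kappa\,hy+O(\kappa h\varepsilon^4),\\ \delta y&=\sqrt\kappa\,h|\zeta|\sin\theta-\kappa h(\beta+O(\varepsilon))y+O(\kappa h\varepsilon^4).\end{aligned}$$

This is a damped pendulum. The function

$$W:=\tfrac12y^2+|\zeta|(1-\cos\theta)-\tfrac12\beta\sqrt\kappa\,y\sin\theta$$

is comparable to $y^2+\theta^2$. Terms of second order in the increments are $O(\kappa h^2)$, so

$$\delta W=-\kappa h\Big[\big(\beta-\tfrac12\beta\cos\theta+O(\varepsilon)\big)y^2+\tfrac12\beta|\zeta|\sin^2\theta+O(\varepsilon^4)\Big].$$

Thus $W'\le(1-\kappa h/C)W+O(\kappa h\varepsilon^4)$. By (2.9), $W=O(\varepsilon^4)$ at $n_0$. Hence $y$ and $\theta$ are $O(\varepsilon^2)$ on the whole interval.

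*Step 4: conclusion.* We now have $R_2/R_1=1+O(\varepsilon^2\sqrt\kappa)$. By Step 2, $z_i$ is within $O(\varepsilon^2)$ of an orthonormal basis of $E_i$. By (2.10), this basis has the orientation of $z_i^*$, so it is of the form $e^{\mathbf i\alpha_i}z_i^*$. Then $\zeta=e^{\mathbf i(\alpha_1-\alpha_2)}\zeta^*+O(\varepsilon^2)$, and Step 3 gives $\operatorname{dist}(z,Z)=O(\varepsilon^2)$.

Together with (2.12), this improves all the bounds in (2.10). One more iteration keeps $c_i=1+O(\kappa)$ and changes $z_i$, $\log R_i$ and $\log v_i$ by $O(\kappa^2)$. So (2.10) holds for $n_1+1$, and hence for all $n\ge n_0$. Since $\|g_i\|\ge v_iR_i$, the result follows from (2.12). □

The algorithm starts with $d_i^0=g_i^0$, which is as far from jamming as possible. We must therefore show that (2.9) can be reached.

**Lemma 2.6.** There exists $g^0\in Y_1\times Y_2$ such that (2.9) holds at some iteration $n_0$, and no $g_i^n$ or $d_i^n$ vanishes for $n\le n_0$.

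*Proof.* We will make $g_1^0$ and $g_2^1$ very small, so that both $p_i$ become very large. The second player will then stay at rest until the first one has the right phase.

*Step 1: choice of $g^0$.* Set

$$q:=-\frac{\kappa\Lambda_{12}\xi}{1+\kappa\lambda},\qquad r:=\kappa\|\Lambda_{21}q\|,\qquad \tilde m_2:=-\frac{\Lambda_{21}q}{\|\Lambda_{21}q\|}.$$

By (2.5), $q/\|q\|=e_1^\flat+O(\eta)$ for some $z^\flat\in Z$. Since $M_{21}$ is invertible, $r$ is comparable to $\kappa\|q\|$ and $\tilde m_2$ is within $O(\eta)$ of $E_2$. Hence $\tilde m_2=m_2^\sharp+O(\eta)$, where $z^\sharp=e^{\mathbf i\alpha}z^\flat$ for some $\alpha\in[1,1+2\pi]$.

Orthonormalizing $\Lambda_{11}M_{11}^{-1}m_1^\flat$ against $q$ gives a unit vector $\tilde m_1\in Y_1$, with $\tilde m_1\perp q$ and $\tilde m_1=m_1^\flat+O(\eta)$. Let $\tilde e_1$ be the unit vector in the direction of $A_{11}^{-1}(q-r\tilde m_1)$. Then $\tilde e_1=q/\|q\|+O(\kappa)$. Also $\tilde e_1\in Y_1$, because $A_{11}^{-1}=Id-\kappa\Lambda_{11}A_{11}^{-1}$.

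Next, let

$$\chi:=\Lambda_{22}M_{22}^{-2}\,\frac{e_2^\sharp-\alpha m_2^\sharp}{1+\alpha^2}\in Y_2,\qquad k:=(\Lambda_{22}-\lambda)\chi.$$

Then $k/\|k\|^2=e_2^\sharp-\alpha m_2^\sharp+O(\eta)$. After multiplying $\chi$ by a factor $1+O(\eta)$, we have

$$k/\|k\|^2=\tilde e_2-\tilde\alpha\tilde m_2,$$

where $\tilde e_2=e_2^\sharp+O(\eta)$ is a unit vector orthogonal to $\tilde m_2$ and $\tilde\alpha=\alpha+O(\eta)$. We take

$$g_1^0=\tau\tilde e_1,\qquad g_2^0=\xi-\tau\,\frac{1+\kappa\lambda}{\kappa}\,\chi.$$

Since $\lambda\ne0$, we have $g^0\in Y_1\times Y_2$. Below, $o(\cdot)$ refers to $\tau\to0^+$ with everything else fixed, and the $O(\cdot)$ estimates hold for all sufficiently small $\tau$.

*Step 2: the first two iterations.* We have $s_1^0=O(\tau)$. The Rayleigh quotient of $A_{22}$ is stationary at $\xi$, so $s_2^0=g_2^0/(1+\kappa\lambda)+o(\tau)$. Hence

$$g_1^1=q+o(1),\qquad g_2^1=\tau(k+O(\kappa)),\qquad \tau p_1^1=\tilde e_1+o(1).$$

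It follows that $c_1^1>0$, $s_2^1=O(\tau)$ and

$$s_1^1=\frac{(q,\tilde e_1)}{(A_{11}\tilde e_1,\tilde e_1)}\,\tilde e_1+o(1)=q+O(\kappa\|q\|).$$

Since $q-r\tilde m_1$ is a multiple of $A_{11}\tilde e_1$, and $(\tilde m_1,\tilde e_1)=O(\kappa)$, we get

$$g_1^2=r\tilde m_1-\frac{r(\tilde m_1,\tilde e_1)}{(A_{11}\tilde e_1,\tilde e_1)}A_{11}\tilde e_1+o(1)=r(\tilde m_1+O(\kappa)).$$

Moreover,

$$g_2^2=r(\tilde m_2+O(\kappa)),\qquad \tau p_1^2=\tilde e_1+o(1),\qquad \tau p_2^2=\tilde e_2-\tilde\alpha\tilde m_2+O(\kappa).$$

Put $R:=r/\tau$ and take $\tau$ so small that $R>2\kappa^{-3}$. At $n=2$ we have $c_2=-(\tilde\alpha+O(\kappa))R<0$ and, by (2.7), $c_1=1+O(\kappa)$.

*Step 3: the waiting time.* As long as $c_2\le0$, we have $s_2=0$. Lemma 2.4 then applies to the first player, and $g_2$ changes by $O(\kappa\tau)$ per iteration. Summing (2.8) and (2.6) over $l\le10R$ such iterations, we find at $n=2+l$

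$$R_1=R(1+O(\kappa)),\qquad v_1=\tau(1+O(\kappa)),\qquad z_1=e^{\mathbf il/R}z_1^\flat+O(\varepsilon^2),$$

$$g_2=r(\tilde m_2+O(\kappa)),\qquad \tau p_2=\tilde e_2+(l/R-\tilde\alpha)\tilde m_2+O(\kappa).$$

By (2.7), $c_2$ increases by $1+O(\kappa)$ at each of these iterations. It first becomes positive when $l=(\tilde\alpha+O(\kappa))R<10R$, and then $c_2<2$. At that moment,

$$v_2=\tau(1+O(\kappa)),\qquad R_2=R(1+O(\kappa)),\qquad z=z^\sharp+O(\varepsilon^2).$$

By Lemma 2.4, (2.9) holds one iteration later. □

*Proof of Theorem 2.2.* Near the vector $g^0$ of Lemma 2.6, the first $n_0$ iterations depend continuously on the initial gradient. So (2.9), with larger constants, holds on a neighborhood of $g^0$, and Lemma 2.5 applies there. The iteration is positively homogeneous, so this neighborhood generates the required cone. □

*Proof of Theorem 2.1.* Let $G$ be the Green function of (1.1) and set

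$$K_i(x,y):=\int_{\mathcal O_i}G(t,x)G(t,y)\,dt.$$

For $N\le3$, the map $x\mapsto G(\cdot,x)$ is continuous into $L^2(\Omega)$. So $K_i$ is continuous, symmetric and positive. It is the kernel of both $\Lambda_{i1}$ and $\Lambda_{i2}$, and

$$-\Delta K_i(x,\cdot)=1_{\mathcal O_i}G(\cdot,x). \tag{2.14}$$

A nontrivial combination of Green functions with distinct poles is unbounded and harmonic on the connected set obtained by removing the poles from $\Omega$. It is therefore nonzero almost everywhere. Thus, at distinct points, the Gram matrices of $K_i$ are positive definite and the functions $K_i(x,\cdot)$ are linearly independent.

We now choose five points. All the conditions imposed on them are open, so they can be taken distinct.

*Step 1: the matrix $M$.* By (2.14) and the assumption on the $\mathcal O_i$, the symmetric function $K_1/K_2$ is not constant. Hence there exist $x_1,y_1,y_2$ such that the vectors

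$$k_i:=(K_i(x_1,y_1),K_i(x_1,y_2)),\qquad i=1,2,$$

are not parallel. Write $K_i(\mathbf x,\mathbf y)$ for the $2\times2$ matrix $(K_i(x_k,y_l))$. By linear independence, we can choose $x_2$ so that $K_2(\mathbf x,\mathbf y)$ is invertible. With $D=\operatorname{diag}(1,t)$ and $t>0$, set

$$M_{11}=DK_1(\mathbf x,\mathbf x)D,\quad M_{12}=DK_1(\mathbf x,\mathbf y),\quad M_{21}=K_2(\mathbf y,\mathbf x)D,\quad M_{22}=K_2(\mathbf y,\mathbf y).$$

The first two conditions in (2.4) hold. Suppose that the third fails along a sequence $t\to0$; we may assume $U\to U_0$. Since $M_{21}^*U=|M_{21}|$, both matrices $DK_i(\mathbf x,\mathbf y)U$ are then symmetric. Their second rows tend to zero, so $k_1$ and $k_2$ are both orthogonal to the second column of $U_0$. This is impossible. We fix $t$ for which (2.4) holds, and take $\eta,\kappa_0$ from Theorem 2.2.

*Step 2: the vector $\xi$.* Let $(\alpha_1,\alpha_2):=k_1M_{22}^{-1}$ and

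$$F:=K_1(x_1,\cdot)-\alpha_1K_2(y_1,\cdot)-\alpha_2K_2(y_2,\cdot).$$

By (2.14), $\Delta F\ne0$ almost everywhere in $\mathcal O_1$. So we can choose $y_3$ with $F(y_3)\ne0$.

Give the points $x_1,x_2,y_1,y_2,y_3$ the weights $1,t^2,1,1,\sigma^2$. Define $M^\sigma$ on $\mathbb R^2\times\mathbb R^3$ as before: the entries of the $i$-th block row are the values of $K_i$, multiplied by the square roots of the two weights. Then $M^\sigma\to M$ as $\sigma\to0$.

For small $\sigma>0$, the least eigenvalue $\lambda$ of $M_{22}^\sigma$ is positive, simple and $O(\sigma^2)$. An associated eigenvector is

$$\big(-\sigma(M_{22}-\lambda)^{-1}K_2(\mathbf y,y_3),\ 1\big).$$

Its image under $M_{12}^\sigma$ has first component $\sigma(F(y_3)+O(\sigma^2))$. We fix $\sigma$ so that this is nonzero, $\lambda<\eta/2$ and $\|M^\sigma-M\|<\eta/2$.

*Step 3: the control domains.* Around each point, take a ball whose volume is $h$ times its weight. Let $\omega_1$ be the union of the balls around the $x_k$, and $\omega_2$ the union of those around the $y_l$. The normalized characteristic functions of the balls identify $\mathbb R^2\times\mathbb R^3$ with a subspace of $H$.

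By continuity of the kernels, $\|h^{-1}\Lambda-M^\sigma\|\to0$ as $h\to0$. A simple isolated eigenvalue and its eigenvector persist under such perturbations. So, for small $h$, the operator $h^{-1}\Lambda$ satisfies the hypotheses of Theorem 2.2. We also require $h\bar\kappa\le\kappa_0$ and $\bar\kappa\|\Lambda\|\le1/2$.

Theorem 2.2, applied with $h^{-1}\Lambda$ and $h\kappa$, gives an open cone of initial gradients. Since $g^n=A(f^n-\hat f)$, part 1 follows. If $f^0=0$, then $g_i^0=-\kappa T_{ii}^*u_{id}$. The range of $T_{ii}^*$ contains $Y_i$, so the targets that are mapped into this cone form a nonempty open cone. This proves part 2. □

### 2.3. A common observation domain

The assumption on the $\mathcal O_i$ in Theorem 2.1 is necessary.

**Theorem 2.7.** Assume that $\mathcal O_1=\mathcal O_2$ up to a null set. For any $N$, $a$, $\mu$, control domains, targets and initial guess:

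1. The iterates of the three algorithms are bounded.
2. ALG G converges linearly to the Nash equilibrium $\hat f$.
3. ALG PR converges strongly to $\hat f$.

We use the following lemma, in which $e^n:=d^n/\|d^n\|$.

**Lemma 2.8.** Let $d^n=g^n+\gamma^nd^{n-1}$, with $\|g^n\|\le B$ and $|\gamma^n|\le1/4$, for $n_1<n\le n_2$. Assume that $\|d^n\|\ge D\ge4B$ for $n_1\le n\le n_2$. Then $\|d^n\|\le\frac12\|d^{n-1}\|$ for $n_1<n\le n_2$, and

$$\sum_{n=n_1}^{n_2}\operatorname{dist}(e^n,\mathbb Re^{n_1})\le\frac{4B}D.$$

*Proof.* The first assertion follows from $\|d^n\|\le B+\frac14\|d^{n-1}\|$. It gives $\|d^n\|\ge2^{n_2-n}D$. By induction, $\operatorname{dist}(d^n,\mathbb Re^{n_1})\le2B$. It remains to divide by $\|d^n\|$ and sum. □

*Proof of Theorem 2.7.* Now $A$ is self-adjoint and $A\ge Id$. Let $\mathcal K(f):=\frac12(A(f-\hat f),f-\hat f)$, whose gradient is $g(f)$. By (2.2), $(g_i^n,s_i^n)=(A_{ii}s_i^n,s_i^n)$. With $\tilde s^n=(s_1^n,-s_2^n)$, this gives

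$$\mathcal K(f^n)-\mathcal K(f^{n+1})=\tfrac12(A\tilde s^n,\tilde s^n)\ge\tfrac12\|s^n\|^2.$$

This proves part 1 and shows that $s^n\to0$. For ALG G, we have $\|s^n\|\ge\|g^n\|/\|A\|$ and $\|g^n\|^2\ge2\mathcal K(f^n)$, which proves part 2.

For ALG PR, suppose that $\mathcal K(f^n)\to\mathcal K_\infty>0$. Then $\max_i\|g_i^n\|\ge4\delta$ for some $\delta>0$ and all $n$. Call $n$ *$i$-large* if $\|g_i^n\|\ge\delta$.

Since $g^{n+1}-g^n\to0$, we have $\gamma_i^{n+1}\to0$ along the $i$-large indices. Also $\|d_i^n\|\to\infty$ along them. Otherwise $d_i^{n+1}=g_i^{n+1}+o(1)$ along a subsequence, and $s_i^{n+1}$ would not tend to zero. Thus Lemma 2.8 applies to every late interval of $i$-large indices, with $D\to\infty$. In particular, these intervals are finite.

Each $\|g_i^n\|$ is therefore smaller than $\delta$ infinitely often. Since $g^{n+1}-g^n\to0$, there are arbitrarily large $n_1$ at which both norms are at least $3\delta$. Let $[n_1,n_2]$ be the longest interval starting at $n_1$ whose indices are large for both players. For large $n_1$,

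$$\|f^{n_2}-f^{n_1}\|\ge\|g^{n_2}-g^{n_1}\|/\|A\|\ge\delta/\|A\|. \tag{2.15}$$

In what follows, $o(1)$ is uniform on $[n_1,n_2]$ as $n_1\to\infty$. By Lemma 2.8, $e_i^n=\pm e_i^{n_1}+o(1)$, and $f^n$ is within $o(1)$ of the plane $f^{n_1}+\mathbb Re_1^{n_1}\times\mathbb Re_2^{n_1}$. Let $\ell_i$ be the line in this plane where $(g_i(f),e_i^{n_1})=0$.

If $s_i^n\ne0$, then $(g_i^n,e_i^n)=(A_{ii}s_i^n,e_i^n)=o(1)$. Since $A\ge Id$, $f^n$ is then within $o(1)$ of a point of $\ell_i$ where $\mathcal K=\mathcal K_\infty+o(1)$. On $\ell_i$, the function $\mathcal K$ is quadratic with second derivative at least $1$. So these points lie in two intervals of length $o(1)$.

Hence all the $f^n$ with $n_1\le n\le n_2$ and $s^n\ne0$ lie in four balls of radius $o(1)$. As the steps are also $o(1)$, we get $\|f^{n_2}-f^{n_1}\|=o(1)$. This contradicts (2.15). □

## 3. The case of a semilinear elliptic PDE

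We keep the costs (1.2), with arbitrary control and observation domains. The state equation is now

$$-\Delta u+\phi(u)=f_11_{\omega_1}+f_21_{\omega_2}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

We assume either that $\phi=0$, with $N$ arbitrary, or that the hypotheses of Theorem 3.2 in [4] hold:

$$N\le8,\qquad \phi\in C^2(\mathbb R),\qquad \phi'\ge0,\qquad \phi'\text{ and }\phi''\text{ bounded}. \tag{3.1}$$

### 3.1. Nash equilibria and quasi-equilibria

We have $g_i(f)=f_i+\kappa\Psi_i(f)$, where $\Psi_i(f)=\varphi_i|_{\omega_i}$ and $\varphi_i\in H_0^1(\Omega)$ solves

$$-\Delta\varphi_i+\phi'(u)\varphi_i=(u-u_{id})1_{\mathcal O_i}.$$

For two control pairs $f$ and $\tilde f$, elliptic regularity gives $\|\tilde\varphi_i\|_{H^2}\le C(1+\|\tilde f\|)$ and $\|u-\tilde u\|_{H^2}\le C\|f-\tilde f\|$. The difference $\varphi_i-\tilde\varphi_i$ solves the adjoint equation at $u$ with right-hand side

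$$(u-\tilde u)1_{\mathcal O_i}-(\phi'(u)-\phi'(\tilde u))\tilde\varphi_i.$$

Since $H^2(\Omega)\hookrightarrow L^4(\Omega)$ for $N\le8$, we obtain

$$\|\Psi(f)-\Psi(\tilde f)\|\le C(1+\|\tilde f\|)\|f-\tilde f\|.$$

For small $\kappa$, the map $-\kappa\Psi$ is therefore a contraction of the unit ball. Its fixed point $\hat f$ satisfies

$$\|g(f)-(f-\hat f)\|\le C\kappa\|f-\hat f\|\qquad\forall f\in H. \tag{3.2}$$

So $\hat f$ is the only quasi-equilibrium. It is also the Nash equilibrium found in [4]: with $\hat f_j$ fixed, $J_i$ attains its minimum, and by (3.2) its only critical point is $\hat f_i$.

### 3.2. Convergence of the algorithms

**Theorem 3.1.** Assume that $\phi=0$ or that (3.1) holds. There exists $\kappa_1>0$, depending on the domains, the targets and $\phi$, such that, if $a/\mu\le\kappa_1$, ALG G and ALG PR converge strongly to $\hat f$ from every $f^0\in H$.

Each player regards the influence of the other as an error in its gradient. The next lemma shows that such errors do not accumulate. It does not assume that the $d^n$ are descent directions.

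**Lemma 3.2.** Let $\delta>0$. Consider finite or infinite sequences in a Hilbert space, with $x^{n+1}=x^n-\rho^nd^n$, $\rho^n\ge0$, $d^{n+1}=g^{n+1}+\gamma^{n+1}d^n$ and $d^0$ arbitrary. Assume that:

(i) $\|g^n-x^n\|\le\delta$;

(ii) $(x^{n+1},d^n)\le\delta\|d^n\|$, and $|(x^{n+1},d^n)|\le\delta\|d^n\|$ if $\rho^n>0$;

(iii) $|\gamma^{n+1}|\,\|g^n\|^2\le|(g^{n+1}-g^n,g^{n+1})|$.

Then $\|x^n\|\le\max(2\|x^0\|,C_0\delta)$, where $C_0$ is an absolute constant. For infinite sequences, $\limsup\|x^n\|\le C_0\delta$.

*Proof.* By scaling, we take $\delta=1$. Let $s^n=\rho^nd^n$. By (i) and (ii),

$$\|x^{n+1}\|\le\|x^n\|+1,\qquad \|s^n\|\le\|x^n\|+1,\qquad |(s^n,g^{n+1})|\le2\|s^n\|.$$

Since $\|g^{n+1}-g^n+s^n\|\le2$, (iii) gives

$$|\gamma^{n+1}|\le\frac{4\|x^n\|+6}{(\|x^n\|-1)^2}\le\frac5{\|x^n\|}\qquad\text{if }\|x^n\|\ge100. \tag{3.3}$$

Suppose that $X:=\|x^{n_1}\|\ge10^4$. We claim that $\|x^n\|$ falls below $X/2$ after finitely many steps, unless the sequence ends first, and stays below $2X$ until then.

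Consider first an interval $n_1\le k\le n$ on which $X/2\le\|x^k\|\le2X$ and $\|d^k\|\ge400X$. Lemma 2.8 applies with $B=3X$ and $4B/D=0.03$. So the component of $x^{n+1}$ orthogonal to $e^{n_1}$ has norm at most $X+0.03(2X+1)$. If $s^n\ne0$, (ii) shows that its component along $e^{n_1}$ has norm at most $1+0.05(2X+1)$. If $s^n=0$, then $x^{n+1}=x^n$. By induction, $\|x^{n+1}\|\le1.2X$.

On such an interval, $\|d^k\|$ is at least halved at each step. We thus reach, with norms at most $1.2X$, a first index $n$ where $\|x^n\|<X/2$ or $\|d^n\|<400X$. If $\|x^n\|\ge X/2$, then $\|x^{n+1}\|\le2X$ and, by (3.3),

$$\|d^{n+1}-x^{n+1}\|\le4001.$$

If also $\|x^{n+1}\|\ge X/2\ge5000$, then $(x^{n+1},d^{n+1})\ge999\|x^{n+1}\|>\|d^{n+1}\|$. By (ii), $\rho^{n+1}>0$ and $\|x^{n+2}\|\le4002<X/2$. This proves the claim.

Repeated use of the claim brings the norm below $10^4$ without exceeding $2\|x^0\|$. Whenever the norm reaches $10^4$ again, it is at most $10^4+1$, and the claim applies once more. So we can take $C_0=2(10^4+1)$. □

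*Proof of Theorem 3.1.* We apply the lemma to $x_i^n:=f_i^n-\hat f_i$. Condition (iii) holds for both algorithms.

The line search has a solution, since $J_i$ is continuous and coercive in $f_i$. Let $\tilde g_i^n$ be the value of $g_i$ at the controls $f_i^{n+1}$ and $f_j^n$. Optimality gives $(\tilde g_i^n,d_i^n)\le0$, with equality if $\rho_i^n>0$. By (3.2), conditions (i) and (ii) hold at step $n$ for any

$$\delta\ge C\kappa(\|x^n\|+\|x^{n+1}\|).$$

With $X_m:=\max_{n\le m}\|x^n\|$, the first assertion of the lemma gives $X_m\le4\|x^0\|+C\kappa X_m$. So the iterates are bounded if $\kappa$ is small. Now let $X:=\limsup\|x^n\|$. The second assertion, applied from arbitrarily large indices, gives $X\le C\kappa X$. Hence $X=0$. □

## 4. The stationary Navier-Stokes system

Let $N\in\{2,3\}$, $\nu>0$ and $H_i=L^2(\omega_i)^N$. Let $V$ be the space of divergence-free fields in $H_0^1(\Omega)^N$. For $w\in V$, consider the Oseen problem

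$$-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f_11_{\omega_1}+f_21_{\omega_2},\qquad u\in V. \tag{4.1}$$

A state associated with $f$ is a solution of (4.1) with $w=u$. The costs are again given by (1.2).

### 4.1. Quasi-equilibria and algorithms

The adjoint system at $w$ is

$$-\nu\Delta\varphi_i-(w\cdot\nabla)\varphi_i+(\nabla w)^t\varphi_i+\nabla q_i=(w-u_{id})1_{\mathcal O_i},\qquad\varphi_i\in V. \tag{4.2}$$

Here, a quasi-equilibrium is a pair $f$ with $f_i=-\kappa\varphi_i|_{\omega_i}$, where the $\varphi_i$ solve (4.2) at an associated state.

Let $\mathcal B$ be a ball of $V$, centered at zero, so small that

$$|((v\cdot\nabla)w,\tilde v)|\le\tfrac\nu2\|\nabla v\|\,\|\nabla\tilde v\|\qquad\forall w\in\mathcal B,\ \ \forall v,\tilde v\in V.$$

For $w\in\mathcal B$, problem (4.2) is uniformly coercive. So $\Phi_i(w):=\varphi_i|_{\omega_i}$ is bounded and Lipschitz on $\mathcal B$.

By the energy identity, there is $r=r(\Omega,\nu)>0$ such that the solution of (4.1) lies in $\mathcal B$ whenever $\|f\|\le r$, for any $w$. Let $u$ solve (4.1), and let $\tilde u\in\mathcal B$ be a state associated with $\tilde f$. Testing the difference of the equations with $u-\tilde u$ gives

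$$\|\nabla(u-\tilde u)\|\le C\|f-\tilde f\|+\tfrac12\|\nabla(w-\tilde u)\|. \tag{4.3}$$

Hence, for $\|f\|\le r$, the state $u(f)$ is unique and Lipschitz in $f$. It is smooth by the implicit function theorem, and $g_i(f)=f_i+\kappa\Phi_i(u(f))$. For small $\kappa$, the contraction principle gives exactly one quasi-equilibrium $\hat f$ with $\|\hat f\|\le r$.

As in [4], the algorithms update the state by one Oseen step. Given $f^n$ and $u^n$, let $u^{n+1}$ solve (4.1) with $f=f^n$ and $w=u^n$. Then use (2.1) with

$$g_i^n:=f_i^n+\kappa\Phi_i(u^{n+1}).$$

The step $\rho_i^n$ minimizes the true cost $J_i$ over $\rho\ge0$ and the associated states.

### 4.2. Convergence

**Theorem 4.1.** There exists $\kappa_2>0$, depending on the domains, the targets and $\nu$, with the following property. If $a/\mu\le\kappa_2$, $\|f^0\|\le r/8$ and $u^0\in V$, these versions of ALG G and ALG PR are well defined, and $(f^n,u^n)\to(\hat f,u(\hat f))$ strongly in $H\times V$.

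*Proof.* Assume that $\|f^k\|\le r/2$ for $k\le n$. Any choice in the line search that does not increase $J_i$ satisfies

$$\|f_i^n-\rho d_i^n\|^2\le\|f_i^n\|^2+C\kappa.$$

For small $\kappa$, the search is thus confined to control pairs of norm at most $3r/4$. There the state is unique and $J_i$ is smooth. So a minimizer exists and satisfies the optimality condition used in the proof of Theorem 3.1.

Since $\Phi_i$ is bounded, Lemma 3.2 applies to $x^k=f_i^k$ with $\delta=C\kappa$. It gives $\|f_i^{n+1}\|\le r/4$. By induction, the algorithms are well defined and $\|f^n\|\le r/2$ for all $n$.

Let $X:=\limsup\|f^n-\hat f\|$. By (4.3),

$$\limsup\|\nabla(u^n-u(\hat f))\|\le CX.$$

The maps $\Phi_i$ and $u(\cdot)$ are Lipschitz. Hence, for any $\delta>C\kappa X$, the sequences $f_i^n-\hat f_i$ satisfy the hypotheses of Lemma 3.2 from some index on. It follows that $X\le C\kappa X$, so $X=0$ for small $\kappa$. □

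**Remark 4.2.** Formulas (4.17) and (4.20) of [4] define the steps through the quadratic costs $J_i^n$ of the Oseen problem, while the subsequent text describes the line searches as non-quadratic. The distinction matters, because with $J_i^n$ the conclusion of Theorem 4.1 can fail.

To see this, define $\tilde\Phi_i$ like $\Phi_i$, but without the term $(\nabla w)^t\varphi_i$. For small $\kappa$, the equation

$$f=-\tfrac\kappa2(\Phi+\tilde\Phi)(u(f))$$

has a solution $f^*=O(\kappa)$. If we start from $(f^*,u(f^*))$, then $\mu^{-1}\partial J_i^n/\partial f_i=-g_i^n$. All the steps vanish, and the iterates are constant.

If $f^*$ were a quasi-equilibrium, the two adjoint states of the first player would coincide in $\omega_1$. Then $(\nabla u(f^*))^t\varphi_1$ would be curl-free there. Now let $\omega_1\subset\mathcal O_1$. Take a smooth divergence-free field $\bar u$, compactly supported in $\omega_1$ and equal to $(x_1+x_2^3,-x_2)$ in some ball, with third component zero there if $N=3$. Choose $u_{1d}=\nu^2\Delta^2\bar u$ and $u_{2d}=0$.

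As $\kappa\to0$, we have $\varphi_1\to\nu\Delta\bar u$ and $u(f^*)/\kappa\to\bar u$ in $V$. In the ball, $(\nabla\bar u)^t\Delta\bar u=6x_2\nabla(x_1+x_2^3)$, which is not curl-free. So $f^*$ is not a quasi-equilibrium for any small $\kappa$.

## 5. Conclusions, additional comments and open questions

For small $a/\mu$, we have answered the convergence question of [4] for each of its six descent algorithms. ALG 2, 5 and 6 converge globally. ALG 8 and 9 converge from small controls when the line search uses the true costs. ALG 3 can diverge, however small $a/\mu$ is.

The convergence proofs for ALG PR use only that $|\gamma_i^n|$ does not exceed the modulus of the Polak–Ribière coefficient. They therefore cover the hybrid rule $\max(0,\min(\gamma^{FR},\gamma^{PR}))$ of [7]. This repairs ALG 3 without any additional PDE solve.

Several questions remain open.

- When $\mathcal O_1=\mathcal O_2$, we have shown that the Fletcher–Reeves iterates are bounded. We do not know whether they always converge.
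- The cones in Theorem 2.1 are open but may be thin, and the control domains are small. Our route to the divergent regime also uses the constraint $\rho\ge0$ and the absence of restarts, both of which are part of ALG 3. It would be useful to know how common divergence is for given control domains.
- We obtain no rate for ALG PR. For the nonlinear equations, convergence for large $a/\mu$ remains open.
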